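# The Harris Criterion at the Spectral Edge of Long-Range Correlated Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Harris criterion predicts when algebraically correlated disorder changes a critical point. We prove a version of it for the largest eigenvalue of the $L\times L$ sign matrices of correlated percolation. These are obtained by thresholding a Gaussian field of covariance $(1+r^2)^{-H}$ at occupation probability $p\le1/2$ and symmetrizing. For $p<1/2$ there is a transition at $H=2/3$. Above it the fluctuations are Tracy–Widom, even when the correlations are not summable. At $H=2/3$ they are the sum of independent Tracy–Widom and Gaussian variables. Below it they are Gaussian on the larger scale $L^{-H}$; we prove this down to $H_*\approx0.654$ for every $p<1/2$, and for every $H\in(1/2,2/3)$ when $p$ is small. At $p=1/2$ a symmetry removes the transition, and the Tracy–Widom law holds for all $H>H_*$. In all these cases the gaps between the top eigenvalues keep their GOE statistics. For every $H>1/2$ the largest eigenvalue converges to the edge of the limiting density.

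*Introduction.*—How slowly may the correlations between the entries of a random matrix decay before its largest eigenvalue leaves the Tracy–Widom class [1]? In critical phenomena the analogous question has a classical answer, due to Harris and to Weinrib and Halperin [2,3]. Disorder with correlations $r^{-a}$, where $a$ is below the dimension, is irrelevant if $a\nu>2$ and relevant if $a\nu<2$. Here $\nu$ is the correlation-length exponent.

Saberi and Moessner [4] studied an ensemble in which the two questions meet. Its entries are the occupation variables of long-range correlated percolation at density $1/2$, with correlations $r^{-2H}$. Using the fact that the covariance determines the limiting density [5], they found that its support is bounded exactly when $H>1/2$. Their analysis leaves open whether the extreme eigenvalues approach this support, and how they fluctuate.

Existing edge universality theorems need summable correlations. They cover decay exponents $a>2$ for Gaussian entries [6], and $a>12$, with conditions on higher cumulants, for general entries [7,8]. For non-Gaussian entries, bounds on the norm are known for $a>2$ under cumulant conditions [9], and comparison of the spectrum with a Gaussian model under exponential decay [10]. For Gaussian entries, sharp norm bounds hold much more generally [11], and matrices with independent power-law correlated rows are studied in [12]. Crossovers from Tracy–Widom to Gaussian fluctuations are known from two other mechanisms: a random diagonal potential [13] and sparsity [14]. As in those works, our Gaussian term is a random displacement of the edge.

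Here we determine the edge statistics of the percolation ensemble, with the density $p$ as a second parameter. The critical exponent is $a=4/3$, the Weinrib–Halperin value for $\nu=3/2$. The density $p=1/2$ is exceptional, although its correlations decay with the same power. The table summarizes the limit laws.

| | $p<1/2$ | $p=1/2$ |
|---|---|---|
| $H>2/3$ | Tracy–Widom | Tracy–Widom |
| $H=2/3$ | Tracy–Widom + Gaussian | Tracy–Widom |
| $H_*<H<2/3$ | Gaussian | Tracy–Widom |
| $1/2<H\le H_*$ | Gaussian if $p$ is small | not determined here |

*Model.*—Let $h$ be the centered stationary Gaussian field on $\mathbb Z^2$ with covariance
$$\rho(x)=(1+|x|^2)^{-H},\qquad H>1/2 .\tag{1}$$
Put $X_x=+1$ if $h_x\le u$ and $X_x=-1$ otherwise, and let $p=\mathbb P(h_0\le u)$. We restrict $X$ to $\Lambda=\{1,\dots,L\}^2$, without periodic identification, and set
$$A_L=\frac{X+X^T}{2\sqrt L},\tag{2}$$
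with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The ensemble of [4] is $u=0$. We take $u\le0$, so that the outlier caused by the mean lies at the bottom of the spectrum. For $u\geq0$ the results apply to $-A_L$.

The covariance of $X$ is
$$R(x)=\frac2\pi\int_0^{\rho(x)}\frac{e^{-u^2/(1+r)}}{\sqrt{1-r^2}}\,dr,\tag{3}$$
which decays as $|x|^{-2H}$ for every $u$. We write $E(u)$ for the upper edge of the limiting spectral law.

*Scaling analysis of the edge.*—The following heuristic explains the result. Let $\bar h$ be the average of $h$ over $\Lambda$. For $H<1$ it is of order $L^{-H}$. A sample with mean $\bar h$ resembles a typical sample at level $u-\bar h$, so its edge should move by $-E'(u)\bar h$. The eigenvalue spacing at a square-root edge is $L^{-2/3}=L^{-1/\nu}$ with $\nu=3/2$. The two scales cross at $H=2/3$, unless $E'(u)=0$.

*Edge transition.*—For $1/2<H<1$ let
$$\mathcal I(H)=\frac{(2H-1)\,\Gamma(\frac{1-H}2)^2}{4\,\Gamma(\frac{3-2H}4)\,\Gamma(\frac{5-2H}4)}.\tag{4}$$
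This function increases from $0$ to $\infty$, because $\Gamma'/\Gamma$ is increasing. Define $H_*$ by $\mathcal I(H_*)=1$. Since $\mathcal I(2/3)=1.149\ldots$, we have $H_*<2/3$; numerically $H_*\approx0.654$.

Let $\mathsf a_1>\mathsf a_2>\cdots$ be the limit of $L^{2/3}(\lambda_j-2)$ for the GOE with spectrum $[-2,2]$, so that $\mathsf a_1$ has the Tracy–Widom law. Let $Z$ be an independent standard Gaussian variable.

**Theorem 1.** *For each $H>1/2$ there is $p_0(H)\in(0,1/2)$ with the following property. Let $0<p\le1/2$, and assume that $H>H_*$ or $p<p_0(H)$. Then $E$ is differentiable at $u$, with*
$$|u|/2\le E'(u)/E(u)\le|u|.\tag{5}$$
*There are $\gamma>0$ and deterministic $E_L\to E(u)$ such that the following limits hold in law, jointly for any finite set of indices $j$.*

*(a) If $H>2/3$, or if $p=1/2$, then $L^{2/3}(\lambda_j-E_L)\Rightarrow\mathsf a_j/\gamma$.*

*(b) If $H=2/3$ and $p<1/2$, then $L^{2/3}(\lambda_j-E_L)\Rightarrow\mathsf a_j/\gamma+\varsigma Z$.*

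*(c) If $H<2/3$ and $p<1/2$, then $L^{H}(\lambda_j-E_L)\Rightarrow\varsigma Z$.*

*In (b) and (c) the convergence is joint with $-E'(u)L^H\bar h\Rightarrow\varsigma Z$, and*
$$\varsigma^2=E'(u)^2\int_{[0,1]^2}\int_{[0,1]^2}\frac{dx\,dx'}{|x-x'|^{2H}}>0 .\tag{6}$$
*In all three cases, $\gamma L^{2/3}(\lambda_j-\lambda_{j+1})\Rightarrow\mathsf a_j-\mathsf a_{j+1}$.*

Relevant correlations therefore translate the top of the spectrum rigidly. The hypothesis on $(H,p)$ ensures that the edge is regular. Without it we have a weaker statement.

**Theorem 2.** *For every $H>1/2$ and $0<p\le1/2$, $\lambda_1\to E(u)$ in probability. For every $H\in(1/2,2/3)$, the set of $p\in(0,1/2)$ for which $L^{2/3}(\lambda_1-c_L)$ is tight for some deterministic $c_L$ is meagre.*

*Method.*—We condition on part of the randomness, chosen so that the remaining matrix has short-range correlations. The theorem of Alt, Erdős, Krüger and Schröder [8] then gives Tracy–Widom statistics around a random edge $e$.

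The obvious choice is to condition on everything except a white-noise component of $h$. It does not meet the hypotheses of [8], because large excursions of the field nearly freeze whole patches of signs. We instead split $h$ into finite-range pieces and reveal only a truncated copy of each piece. The revealed field is bounded, and the hidden excursions are so rare that the conditional correlations decay faster than any power.

It remains to control $e$. A Poincaré inequality shows that its fluctuations are negligible for $H>2/3$. For $H\le2/3$ we show that the gradient of $e$ averages to a constant on large scales, which gives the term $-E'(u)\bar h$. At $p=1/2$, reversing the signs of blocks of rows and columns is an approximate symmetry, and it reduces the fluctuations of $e$ by a power of $L$. Complete proofs are in the Supplemental Material.

*Conclusions.*—For $p<1/2$, the spectral edge of correlated percolation matrices changes universality class at the exponent predicted by the extended Harris criterion. The transition occurs inside the regime of bounded support, where all spectral moments are finite. It is absent at $p=1/2$, so the decay exponent alone does not decide the edge statistics. We have not determined the limit law for $1/2<H\le H_*$ with $p\ge p_0(H)$, or the rate at which $E_L$ approaches $E(u)$.

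---

# Supplemental Material

Section S1 constructs the field and states the results we quote. Section S2 treats the limiting edge, Sec. S3 the conditional ensemble, and Sec. S4 the fluctuations of its edge.

## S1. Field construction and quoted results

*Conventions.*—For $L\times L$ matrices, $\langle M\rangle=L^{-1}\operatorname{Tr}M$, $\|M\|_2=\langle M^*M\rangle^{1/2}$, and $\|M\|$ is the operator norm. For symmetric matrices, $\|f(D)-f(D')\|_2\le\|f'\|_\infty\|D-D'\|_2$.

For $x=(i,j)$ put $J_x=e_ie_j^T+e_je_i^T$. For a field $Y$ put
$$\mathsf A[Y]=\frac1{2\sqrt L}\sum_{x\in\Lambda}Y_xJ_x,\qquad |Y|_2^2=\frac1{L^2}\sum_{x\in\Lambda}|Y_x|^2 .$$
Then $A_L=\mathsf A[X]$, $\|\mathsf A[Y]\|_2\le|Y|_2$ and $\|\mathsf A[Y]\|\le\sqrt L\,|Y|_2$. Constants $c,C$ may depend on $H$ and $u$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(L^{-n})$ for every $n$.

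For a kernel $\kappa$ on $\Lambda\times\Lambda$, extended by zero, define
$$\mathcal S_\kappa[M]=\frac1{4L}\sum_{x,x'}\kappa(x,x')J_xMJ_{x'} .$$
We use two elementary bounds:
$$\|\mathcal S_\kappa[M]\|\le\|\kappa\|\,\langle|M|\rangle\le\|\kappa\|\,\|M\|_2,\tag{S1}$$
$$\frac1{L^2}\sum_{x,x'}\big|\kappa(x,x')\operatorname{Tr}(NJ_xMJ_{x'})\big|\le4\|N\|_2\|M\|\sum_{r\in\mathbb Z^2}|\kappa(\cdot,\cdot+r)|_2 .\tag{S2}$$
For (S1), use the singular value decomposition of $M$ and $\sum_x|\langle v,J_xv'\rangle|^2\le4$ for unit vectors $v,v'$. For (S2), the trace is a sum of four products of an entry of $N$ and an entry of $M$. For fixed $r=x'-x$, each product uses a given entry at most $L$ times, and Cauchy–Schwarz applies. The same proof allows $\|N\|\,\|M\|_2$ on the right.

*Quoted results.*—

**(I) Limiting law** [5,15]. Let $Y$ be a bounded, centered, stationary function of an i.i.d. field. Suppose its spectral density $F$ has the lattice symmetries and $\sup_k\int F(k,q)\,dq<\infty$. Put
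$$Sf(k)=\frac12\int_{-\pi}^{\pi}F(k,q)f(q)\frac{dq}{2\pi}.$$
The empirical spectral law of $\mathsf A[Y]$ converges in probability to a symmetric law with Cauchy transform $\int m(k,z)\,dk/2\pi$, where $1/m=z-Sm$. Each $m(k,\cdot)$ is the Cauchy transform of a probability measure. Hence, for real $z$ above the support, $m(\cdot,z)$ is bounded, and
$$m=\sum_{n\ge0}m_nz^{-2n-1},\qquad m_0=1,\qquad m_n=\sum_{i+j=n-1}m_i\,Sm_j .\tag{S3}$$
The moment of order $2n$ is $\int m_n\,dk/2\pi$.

**(II) Lehner's formula** ([16]; [11, Lemma 2.4]). Let $D$ be symmetric and $\kappa\ge0$. For $\operatorname{Im}z>0$, the Dyson equation $M^{-1}=z-D-\mathcal S_\kappa[M]$ has a unique solution with $\operatorname{Im}M<0$. The function $\langle M\rangle$ is the Cauchy transform of a measure $\varrho$ whose support has upper end
$$e=\inf_{M>0}\lambda_1\big(M^{-1}+D+\mathcal S_\kappa[M]\big).\tag{S4}$$

**(III) Short-range ensembles.** Let $Y$ be a field on $\Lambda$ with $|Y_x|\le C$ and range of dependence at most $(\log L)^C$. Assume that its covariance satisfies $|\kappa(x,x')|\le Ce^{-\sqrt{|x-x'|}}$ and that $D=\mathbb E\,\mathsf A[Y]$ has norm at most $C$.

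(a) W.o.p., $\lambda_1(\mathsf A[Y])\le e+o(1)$ [7, Corollary 2.3].

(b) Assume also that $\kappa\ge c\,\mathrm{Id}$, that $\|M(z)\|\le C$ for $|z-e|\le c$, and that $\varrho(\lambda)\sim\pi^{-1}\hat\gamma^{3/2}\sqrt{e-\lambda}$ as $\lambda\uparrow e$, with $c\le\hat\gamma\le C$. Then the vector $\hat\gamma L^{2/3}(\lambda_j(\mathsf A[Y])-e)_{j\le n}$ converges in law to $(\mathsf a_j)_{j\le n}$. With probability tending to one, the corresponding eigenvectors have overlap at most $L^{-2/5}$ with a given unit vector. Both statements are uniform given the constants [8, Theorem 2.11, Corollary 2.8, Remark 2.1].

These hypotheses imply Assumptions (A)–(G) of [7,8]. The polylogarithmic range makes all their cumulant norms polylogarithmic, and it gives exact independence in their mixing condition (D). The covariance bound makes their isotropic second-order norm bounded. Fullness and flatness follow from $\kappa\ge c\,\mathrm{Id}$ and (S1).

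**(IV) Gaussian inequalities.** A centered Gaussian $L\times L$ matrix $W$ satisfies
$$\mathbb E\|W\|\le2\sigma_W+C\sqrt{\sigma_Wv_W}\,(\log L)^{3/4},$$
where $\sigma_W^2=\max(\|\mathbb EWW^T\|,\|\mathbb EW^TW\|)$ and $v_W^2$ is the norm of the covariance of its entries [11, Corollary 2.2, Lemma 2.5].

If $G,G'$ are independent copies of a centered Gaussian vector and $f$ is smooth with values in a normed space, then $\mathbb E\|f(G)-\mathbb Ef(G)\|\le\frac\pi2\mathbb E\|f'(G)G'\|$ [17].

A Gaussian vector of covariance $\Sigma$ conditioned on a convex set satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\langle\nabla f,\Sigma\nabla f\rangle$ [18]. This inequality tensorizes.

*Multiscale decomposition.*—As in [4], write $\rho(x)=\Gamma(H)^{-1}\int_0^\infty s^{H-1}e^{-s}e^{-s|x|^2}ds$. The Fourier series of $e^{-s|x|^2}$ is $\theta_s(k)\theta_s(q)$, where
$$\theta_s(k)=\sum_{r\in\mathbb Z}e^{-sr^2+ikr}=\sqrt{\pi/s}\,\sum_{n\in\mathbb Z}e^{-(k+2\pi n)^2/4s}\tag{S5}$$
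is positive, even, and decreasing on $[0,\pi]$. The spectral density $F_h$ of $h$ is therefore positive, and continuous off the origin. For $H<1$ it is comparable to $|\mathbf k|^{2H-2}$, where $\mathbf k=(k,q)$.

**Lemma 1.** *There is $\tau>0$ such that, in law, $h=\sqrt\tau\,\xi+g$ with $g=\sum_Qg^Q$. Here $\xi$ is standard white noise, $Q$ runs over the dyadic squares of side $\ell=1,2,4,\dots$, and all terms are independent centered Gaussian fields. The field $g^Q$ vanishes outside a concentric square $Q^+$ of side $C\ell$, and $\operatorname{Var}g^Q_x\le C\ell^{-2H}$. The fields of one side $\ell$ are translates of each other in law, and their sum is stationary with a radial covariance.*

*Proof.* We use the decomposition of a radial function into overlaps of balls [19]. Two balls of diameter one in $\mathbb R^3$ at distance $r$ share the volume fraction $\Omega(r)=(1-\frac32r+\frac12r^3)1_{r\le1}$. Differentiating twice shows that, for $r>0$,
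$$\rho(r)=\int_r^\infty\Omega(r/t)\,n(t)\,dt,\qquad n(t)=-\frac{t^3}3\Big(\frac{\rho''(t)}t\Big)'\sim c\,t^{-1-2H}.$$
For large $T$ the function $\rho_T(x)=\int_T^\infty\Omega(|x|/t)n(t)\,dt$ is thus a covariance, and $\rho-\rho_T$ has finite support. The Fourier series $F_T$ of $\rho-\rho_T$ increases with $T$.

The discrete Laplacian of $\Omega(|\cdot|/t)$ has bounded $\ell^1$ norm, so the Fourier series of $\Omega(|\cdot|/t)$ is at most $C|\mathbf k|^{-2}$. Hence $F_T\to F_h$ locally uniformly off the origin. At the origin, $F_T(0)\uparrow\sum_x\rho(x)>0$. By compactness we can fix $T$ and $\tau>0$ with $F_T>2\tau$ everywhere.

Truncating the Fourier series of $\sqrt{F_T-2\tau}$ gives $F_T=2\tau+|\hat a|^2+\hat d$, with $a,d$ real, even and finitely supported, and $\sum|d_x|\le\tau$. Moreover, $\tau+\hat d$ is a nonnegative constant plus $\frac12\sum_{x\ne0}|d_x|\,|1+\operatorname{sgn}(d_x)e^{i\mathbf k\cdot x}|^2$. So $F_T-\tau$ is realized by finitely many finite moving averages of independent white noises. Assign the noises at each site to the corresponding unit square.

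Finally, realize $\rho_T$ by integrating $(6n(t)/\pi t^3)^{1/2}1_{|x'-x|\le t/2}$ against white noise in $(x',t)\in\mathbb R^3\times(T,\infty)$. Assign to $Q$ the region $(x'_1,x'_2)\in Q$, $T\ell\le t<2T\ell$. ∎

Since $H>1/2$, the covariance of $g$ on $\Lambda$ has norm at most $CL^{1-c}$. Gaussian concentration gives the following principle, which we call *concentration*: a function of $g$ that is $C\sqrt L$-Lipschitz for $|\cdot|_2$ lies w.o.p. within any fixed distance of its mean.

## S2. The limiting edge

*Averaging over the white noise.*—Define
$$\psi(t)=\mathbb E\operatorname{sgn}(u-t-\sqrt\tau\,\xi_0),\qquad w=1-\psi^2,\qquad\sigma^2=\tfrac12\mathbb Ew(g_0).$$
The functions $\psi$ and $w$ have bounded derivatives of all orders. Put $\psi^\circ=\psi-(2p-1)$ and $D=\mathsf A[\psi^\circ(g)]$.

The field $\psi(g)$ has covariance $R_D=R-2\sigma^2\delta_0$. Its spectral density is $F_D=F-2\sigma^2\ge0$, where $F$ is that of $X$. Let $S_D$, $\mu_D$ and $E_D$ be the operator, the limiting law and the upper edge given by (I). Comparing the two equations in (I) shows that the limiting law of $A_L$ is the free convolution of $\mu_D$ with a semicircle of variance $\sigma^2$. Therefore [20]
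$$E(u)=\inf_{\omega>E_D}z_0(\omega),\qquad z_0(\omega)=\omega+\sigma^2\int\frac{\mu_D(d\lambda)}{\omega-\lambda}.\tag{S6}$$
We call the edge *regular* if
$$\sigma^2\int\frac{\mu_D(d\lambda)}{(E_D-\lambda)^2}>1 .\tag{S7}$$
In that case the infimum is attained at a point $\omega_*>E_D$, with $z_0'(\omega_*)=0$ and $z_0''(\omega_*)>0$. We define $\gamma$ by $\gamma^{-3}=\sigma^4z_0''(\omega_*)/2$.

*Absence of outliers.*—Let $g^{<\ell}$ be the sum of the $g^Q$ of side less than $\ell$, so that $g^{<1}=0$.

**Lemma 2.** *(a) Let $\chi$ be smooth with bounded derivative, and view fields as $L\times L$ matrices. For fixed $\ell$,*
$$\limsup_{L\to\infty}L^{-1/2}\,\mathbb E\big\|\chi(g)-\mathbb E[\chi(g)\mid g^{<\ell}]\big\|\le C\|\chi'\|_\infty\,\ell^{1/2-H}.$$
*(b) $\mathbb E\|D\|\to E_D$, and $E_D$ is Lipschitz in $u$.*

*Proof.* (a) By (IV) it suffices to bound the matrix $W_x=\chi'(g_x)g'_x$, where $g'$ is an independent copy of $g-g^{<\ell}$. Let $\rho'$ be the covariance of $g'$. Given $g$, the matrix $W$ is Gaussian, and
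$$|(\mathbb EWW^T)_{ij}|\le L\|\chi'\|_\infty^2|\rho'(i-j,0)|.$$
The same bound holds for $W^TW$. Lemma 1 gives $\sum_r|\rho'(r,0)|\le C\ell^{1-2H}$, so $\sigma_W^2\le CL\|\chi'\|^2_\infty\ell^{1-2H}$. Since $v_W^2=O(L^{1-c})$, (IV) gives the claim.

(b) The field $Y=\mathbb E[\psi^\circ(g)\mid g^{<\ell}]$ is bounded and stationary, with finite range and a radial covariance $R_Y$. It is uncorrelated with $\psi^\circ(g)-Y$, so its spectral density is at most $F_D$. For its covariance kernel $\kappa$,
$$\mathcal S_\kappa[M]_{ij}=\frac1{2L}\sum_{i',j'}\big[R_Y(i-j,i'-j')+R_Y(i-j',i'-j)\big]M_{i'j'} .$$
Fix $z>E_D$, let $m$ solve $1/m=z-S_Dm$, and let $T(m)$ be the Toeplitz matrix with symbol $m$. Because the range is finite, the display gives $\mathcal S_\kappa[T(m)]=T(S_Ym)+O(1/L)$ in norm. Also $T(m)^{-1}\le T(1/m)$, by operator convexity of the inverse. Hence
$$T(m)^{-1}+\mathcal S_\kappa[T(m)]\le T(1/m+S_Dm)+O(1/L)=z+O(1/L).$$
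By (S4) and (IIIa) applied to $\pm Y$, we get $\limsup\mathbb E\|\mathsf A[Y]\|\le E_D$. Part (a) with $\ell\to\infty$ gives the same bound for $D$, and (I) gives the lower bound. For the Lipschitz property, apply (a) with $\ell=1$ to the difference of the functions $\psi$ at two levels. ∎

For $\operatorname{Re}\omega>E_D$, let $f_\omega$ be a smooth compactly supported function equal to $(\omega-\lambda)^{-1}$ near $[-E_D,E_D]$. By Lemma 2 and concentration, $f_\omega(D)=(\omega-D)^{-1}$ w.o.p.

*Response to the level.*—

**Lemma 3.** *The function $E$ is strictly increasing on $(-\infty,0]$. At a regular edge it is differentiable and satisfies (5). With $f=f_{\omega_*}$,*
$$-E'(u)=\tfrac12\,\mathbb Ew'(g_0)\int f\,d\mu_D+\sigma^2\lim_{L\to\infty}\mathbb E\big\langle\mathsf A[\psi'(g)]\,f'(D)\big\rangle .\tag{S8}$$

*Proof.* Let $u'<u\le0$ and $t=u'^2-u^2$. By (3), $e^{-t}R_u\le R_{u'}\le e^{-t/2}R_u$ pointwise. In Fourier variables, $\widehat{Sm}(r)=\frac12\sum_{r'}R(r,r')\hat m(r')$. So by (S3) the moment of order $2n$ is a homogeneous series of degree $n$, with nonnegative coefficients, in the values $R(x)\ge0$. Taking $2n$-th roots gives
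$$t/4\le\log[E(u)/E(u')]\le t/2 .$$
This proves strict monotonicity, and (5) wherever $E'$ exists.

Next, $\partial_u\sigma^2=-\frac12\mathbb Ew'(g_0)$ and
$$\partial_u\mathbb E\langle f_\omega(D)\rangle=-\mathbb E\big\langle\mathsf A[\psi'(g)-\mathbb E\psi'(g_0)]\,f_\omega'(D)\big\rangle .$$
The constant $\mathbb E\psi'(g_0)$ gives a rank-one term that contributes $O(L^{-1/2})$. The right side is locally Lipschitz in $(\omega,u)$, uniformly in $L$. It therefore converges to the derivative of the limit. As $E_D$ is continuous, $z_0$ is jointly $C^1$ near $(\omega_*,u)$, and it is strictly convex in $\omega$. Hence $E'(u)=\partial_uz_0(\omega_*)$, which is (S8). ∎

*Regularity.*—The next argument excludes a singular solution by showing that it is unstable. This idea comes from the theory of extremal solutions of elliptic equations [21].

**Lemma 4.** *The edge is regular if $H>H_*$. For every $H>1/2$ it is regular when $p$ is small enough.*

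*Proof.* *Small $p$.* The recursion (S3) gives $E_D^2\le4\sup S_D1=2\sum_rR_D(r,0)$. The Hermite expansion gives $R_D(x)\le R_D(0)\rho(x)/(1-\tau)$. Thus $E_D^2\le CR_D(0)$.

Now $R_D(0)$ is at most four times the probability that two standard Gaussians of correlation $1-\tau$ both lie below $u$. This is $o(p)$ as $p\to0$, whereas $2\sigma^2=4p(1-p)-R_D(0)\sim4p$. So the left side of (S7), which is at least $\sigma^2/4E_D^2$, tends to infinity.

*The case $H>H_*$.* We show that the integral in (S7) is infinite. The Hermite expansion $R=\sum_{n\ge1}a_n\rho^n$ has $a_n\ge0$ and $a_1>0$. Hence
$$F(k,q)=\int\theta_s(k)\theta_s(q)\,\nu(ds),\tag{S9}$$
where $\nu$ is a finite measure with density $\sim cs^{H-1}$ as $s\to0$. In particular $F$ decreases in $|k|$, and $F\le C\max(|k|,|q|)^{-1+2\delta}$ for some $\delta>0$.

Suppose that the integral is finite. Let $m$ and $v$ be the increasing limits of $m(\cdot,z)$ and $-\partial_zm(\cdot,z)$ as $z\downarrow E_D$, for the operator $S_D$. They are integrable, even and nonincreasing in $|k|$, and
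$$1/m=E_D-S_Dm,\qquad v=m^2(1+S_Dv).\tag{S10}$$

*Step 1: $m$ is unbounded.* Otherwise $v\le C(1+S_Dv)$. Integrability of $v$ gives $v\le C|k|^{-1+2\delta}$. A bound $v\le C|k|^{-\alpha}$ with $\alpha<1$ improves to $v\le C(1+|k|^{-\alpha+\delta})$, so $v$ is bounded. For small $t>0$, the function $\tilde m=m+tv$ then satisfies
$$1/\tilde m+S_D\tilde m\le E_D-t+Ct^2=:z<E_D .$$
Thus $\tilde m\ge z^{-1}(1+\tilde mS_D\tilde m)$. By induction, $\tilde m$ dominates every partial sum of (S3) at $z$. The moment series then converges at $z<E_D$, which is impossible.

It follows that $S_Dm(0)=E_D$, and
$$\frac1{m(k)}=\int_0^\pi N(k,q)m(q)\,dq,\qquad N(k,q)=\frac{F(0,q)-F(k,q)}{2\pi}\ge0 .\tag{S11}$$

*Step 2: $H\ge1$.* Since $m^2\le v$ is integrable, $\int\theta_sm\le Cs^{-1/4}$ for $s\le1$. Also $\theta_s(0)-\theta_s(k)\le Cs^{-1/2}\min(1,k^2/s)$ for $s\leq 1$, and the range $s>1$ contributes $O(k^2)$. Then (S9) and (S11) give $1/m(k)\le C|k|^{1/2}$. This contradicts the integrability of $m^2$.

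*Step 3: the form of $m$ for $H<1$.* By (S5), $F(k,q)$ is the sum of $\int_0^1\frac\pi se^{-(k^2+q^2)/4s}\nu(ds)$ and a smooth function that is even in $k$. Evaluating this integral and its derivative in $k^2+q^2$ gives, for some $a>0$,
$$\frac{F_D}{2\pi}=(a+o(1))(k^2+q^2)^{H-1},\qquad N=(a+o(1))\big[q^{2H-2}-(k^2+q^2)^{H-1}\big]+O(k^2).$$
The terms $o(1)$ are bounded and vanish as $(k,q)\to0$.

Put $\beta=H-\frac12$ and $\phi(k)=k^\beta m(k)$. Keeping only $q\le k$ in (S11) and using monotonicity shows that $\phi$ is bounded above. Inserting this bound in (S11) shows that $\phi$ is bounded away from zero. By dominated convergence, as $k\downarrow0$,
$$\frac1{\phi(k)}=a\int_0^{\pi/k}N_0(t)\phi(kt)\,dt+o(1),\qquad N_0(t)=\big[t^{2H-2}-(1+t^2)^{H-1}\big]t^{-\beta}.$$
Let $I_1=\int_0^\infty N_0$, and let $\phi_\pm$ be the upper and lower limits of $\phi$ at $0$. The display gives $1/\phi_-\le aI_1\phi_+$ and $1/\phi_+\ge aI_1\phi_-$. Hence $aI_1\phi_+\phi_-=1$.

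Take $k_n\to0$ with $\phi(k_n)\to\phi_-$. Since $N_0>0$, the equality forces $\phi(k_nt)\to\phi_+$ locally in measure. Monotonicity of $m$ gives $\phi(k_nt)\le t^\beta\phi(k_n)$ for $t>1$. Letting $t\downarrow1$, we find $\phi_+=\phi_-=(aI_1)^{-1/2}$.

*Step 4: instability.* Put $\tilde v(s)=e^{Hs}v(e^s)$ and fix $\delta'>0$. For sufficiently negative $s_0$, Eq. (S10) and Step 3 give
$$\tilde v(s)\ge\frac{1-\delta'}{I_1}\int_{-\infty}^{s_0}\big(2\cosh(s-s')\big)^{H-1}\tilde v(s')\,ds',\qquad s<s_0 .$$
On $L^2$ of a half-line, this convolution has norm $I_2=\int_{\mathbb R}(2\cosh s)^{H-1}ds$. The Schur test with the positive function $\tilde v$ therefore gives $I_2\le I_1$. On the other hand, the beta integrals are
$$I_2=\frac{\Gamma(\frac{1-H}2)^2}{2\Gamma(1-H)},\qquad I_1=-\frac{\Gamma(\frac{3-2H}4)\Gamma(\frac{1-2H}4)}{2\Gamma(1-H)} .$$
So $I_2/I_1=\mathcal I(H)>1$, a contradiction. ∎

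## S3. The conditional ensemble

*Hiding the large excursions.*—Fix a large constant $K$. From now on, $\epsilon$ denotes a positive quantity that is independent of $L$ and tends to zero as $K\to\infty$. It may change from line to line. The constants $c,C$ do not depend on $K$.

Consider the convex set $\{\|g^Q\|_\infty\le K\ell^{-1/4}\}$. By a union bound, its complement has probability
$$\pi_\ell\le C\ell^2e^{-cK^2\sqrt\ell}\le e^{-K\sqrt\ell}.$$
We realize $g^Q$ as
$$g^Q=(1-\eta_Q)\,y^Q+\eta_Q\,y^Q_{\rm out}.$$
Here $y^Q$ and $y^Q_{\rm out}$ have the law of $g^Q$ conditioned on the set and on its complement, $\eta_Q$ is Bernoulli with mean $\pi_\ell$, and all variables are independent. We reveal $\mathcal F=\sigma(y^Q:\text{all }Q)$.

Put $\ell_0=(\log L)^3$. Call $Q$ *small* if $\ell\le\ell_0$ and *large* otherwise. Define $\hat g$ and $\hat X$ by setting $\eta_Q=0$ for all large $Q$. Then $\hat g=g$ and $\hat X=X$ on $\Lambda$ w.o.p.

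The matrix $A^\circ=\mathsf A[\hat X-(2p-1)]$ has conditional mean $\hat D=\mathsf A[\mathbb E_{\mathcal F}\psi^\circ(\hat g)]$. The conditional covariance of $\hat X$ is
$$\kappa(x,x')=\delta_{xx'}\,\mathbb E_{\mathcal F}w(\hat g_x)+\kappa_1(x,x'),\qquad\kappa_1(x,x')=\operatorname{Cov}_{\mathcal F}\big(\psi(\hat g_x),\psi(\hat g_{x'})\big).$$
Three facts hold for every value of the revealed fields.

1. Given $\mathcal F$, the field $\hat X$ has range of dependence $C\ell_0$.
2. Consider two bounded functions, one of the hidden variables with $x\in Q^+$ and one of those with $x'\in Q^+$. Setting the shared $\eta_Q$ to zero makes them conditionally independent. Their conditional covariance is therefore at most $C\sum_{Q:\,x,x'\in Q^+}\pi_\ell\le\epsilon e^{-\sqrt{|x-x'|}}$ in modulus. This applies to $\kappa_1$.
3. With conditional probability at least $1-\epsilon$, we have $\hat g_x=y_x:=\sum_Qy^Q_x$. Since $|y_x|\le CK$, it follows that $\kappa\ge c_K\,\mathrm{Id}$ with $c_K>0$.

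Let $e$ be the edge (S4) for the data $(\hat D,\kappa)$. Write $\mathcal T[M]=\mathcal S_\kappa[M]-\sigma^2\langle M\rangle$ and $\hat G(\omega)=(\omega-\hat D)^{-1}$.

**Lemma 5.** *Fix a closed disc $U\subset\{\operatorname{Re}\omega>E_D\}$, and let $K$ be large. The following $\mathcal F$-measurable event $\mathcal G$ holds w.o.p.: for all $\omega\in U$ and all $M$,*
$$\|\hat D\|\le E_D+\epsilon,\qquad|\omega+\sigma^2\langle\hat G\rangle-z_0(\omega)|\le\epsilon,\qquad\|\mathcal T[\hat G]\|\le\epsilon,$$
$$\|\mathcal T[M]\|_2\le\epsilon\|M\|_2,\qquad\|\mathcal T[M]\|\le C\|M\|_2 .$$

*Proof.* If a polynomially bounded variable is at most $t$ w.o.p., then its conditional expectation is at most $t+1/L$ w.o.p., by Markov's inequality. Put $\zeta=\mathbb E_{\mathcal F}w(\hat g)-2\sigma^2$. Lemma 2, concentration and Jensen's inequality then give $\|\hat D\|\le E_D+\epsilon$ and $\|\mathsf A[\zeta]\|\le C$ w.o.p.

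By the bounded-differences inequality, w.o.p. at most a fraction $\epsilon$ of the sites lie in some $Q^+$ with $Q$ small and $\eta_Q=1$. Together with fact 3, this gives, for each bounded $\chi$,
$$|\mathbb E_{\mathcal F}\chi(\hat g)-\chi(g)|_2\le\epsilon\quad\text{w.o.p.}\tag{S12}$$
Hence $\|\hat G(\omega)-f_\omega(D)\|_2\le\epsilon$ w.o.p. The second bound follows from (I) and concentration. A finite net of values of $\omega$ suffices here and below.

Expanding $J_xMJ_x$ and applying (S1) to $\kappa_1$ gives
$$\mathcal T[M]=\operatorname{diag}\Big(\frac1{4L}\sum_j(\zeta_{ij}+\zeta_{ji})M_{jj}\Big)_i+\mathcal R[M],\qquad\|\mathcal R[M]\|\le(\epsilon+CL^{-1/2})\|M\|_2 .$$
The diagonal term has operator norm at most $C\|M\|_2$. Its $\|\cdot\|_2$ norm is at most $L^{-1/2}\|\mathsf A[\zeta]\|\,\|M\|_2$. This proves the last two bounds.

For the third bound, let $d_j=\mathbb Ef_\omega(D)_{jj}$. By concentration, replacing $\hat G_{jj}$ by $d_j$ in the diagonal term costs $\epsilon$. Each sum
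$$L^{-1}\sum_j\big(w(g_{ij})+w(g_{ji})-4\sigma^2\big)d_j$$
is centered and $C\sqrt L$-Lipschitz, so all of them are at most $\epsilon$ in modulus w.o.p. Taking conditional expectations finishes the proof. ∎

*The conditional edge.*—Assume that the edge is regular. Take $U$ centered at $\omega_*$, with radius $r_0=(\omega_*-E_D)/3$.

**Lemma 6.** *On $\mathcal G$, the conditional law of $A^\circ$ satisfies the hypotheses of (IIIb), with $e=E(u)+O(\epsilon)$ and $\hat\gamma=\gamma+O(\epsilon)$. The edge is smooth in the data there, with first variation*
$$\dot e=\sigma^2\big\langle B\,(\dot{\hat D}+\mathcal S_{\dot\kappa}[M])\big\rangle .\tag{S13}$$
*Here $M$ and $B$ are real symmetric, with $M=\hat G(\omega_*)+O(\epsilon)$ and $B=\hat G(\omega_*)^2+O(\epsilon)$ in operator norm.*

*Proof.* Keep the value of $\epsilon$ from Lemma 5. For $\omega\in U$ consider the map
$$\Delta\mapsto\mathcal T\big[(\omega-\hat D-\Delta)^{-1}\big]$$
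on the set $\{\|\Delta\|_2\le2\epsilon,\ \|\Delta\|\le C_1\epsilon\}$. For small $\epsilon$ the inverse has norm at most $2/r_0$, and it differs from $\hat G$ by at most $4\epsilon/r_0^2$ in $\|\cdot\|_2$. By Lemma 5, the map preserves the set for a suitable constant $C_1$, and it contracts $\|\cdot\|_2$ by the factor $4\epsilon/r_0^2$.

The fixed point $\Delta(\omega)$ is analytic, and it is real symmetric for real $\omega$. The matrix $M(\omega)=(\omega-\hat D-\Delta(\omega))^{-1}$ solves
$$M^{-1}+\hat D+\mathcal S_\kappa[M]=z(\omega),\qquad z(\omega):=\omega+\sigma^2\langle M(\omega)\rangle=z_0(\omega)+O(\epsilon).\tag{S14}$$
By Cauchy's estimates, $z$ has a real critical point $\omega_e=\omega_*+O(\epsilon)$, with $z''(\omega_e)=z_0''(\omega_*)+O(\epsilon)$. They also give $\|\operatorname{Im}\Delta\|\le C\epsilon\operatorname{Im}\omega$ for $\omega$ near $\omega_*$ in the upper half-plane. Hence $\operatorname{Im}M(\omega)<0$ there.

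A branch of $\sqrt{z(\omega)-z(\omega_e)}$ is univalent in a disc of radius $c$ about $\omega_e$, and real on the real axis. So every point of the upper half-plane within a fixed distance of $z(\omega_e)$ equals $z(\omega)$ for some $\omega$ with $\operatorname{Im}\omega>0$. By uniqueness, $M(\omega)$ is the solution of the Dyson equation at that point, and it is bounded.

Since $\sigma^2\langle M\rangle=z-\omega$, the density satisfies
$$\varrho(\lambda)\sim\frac1{\pi\sigma^2}\sqrt{\frac{2\,(z(\omega_e)-\lambda)}{z''(\omega_e)}},\qquad\lambda\uparrow z(\omega_e).$$
Thus $z(\omega_e)\le e$. Using $M(\omega_e)>0$ in (S4) gives the opposite inequality. Together with facts 1–3, this proves the first assertion.

The construction persists under small changes of the data and depends smoothly on them. Put $M=M(\omega_e)$ and $B=-M'(\omega_e)$. Differentiating (S14) in $\omega$ gives $M^{-1}BM^{-1}=\mathcal S_\kappa[B]$ and $\sigma^2\langle B\rangle=1$. Now differentiate (S14) along a variation of the data, multiply by $B$, and take the trace. The terms containing $\dot M$ cancel because $\mathcal S_\kappa$ is self-adjoint. This leaves (S13). ∎

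*Restoring the mean.*—W.o.p., $A_L=A^\circ-(1-2p)\sqrt L\,\mathbf e\mathbf e^T$, where $\mathbf e$ is the constant unit vector. Hence $\lambda_j\le\lambda_j(A^\circ)$.

Conversely, let $v$ be a unit vector in the span of the top $j$ eigenvectors of $A^\circ$. By (IIIb), both $\langle\mathbf e,v\rangle$ and $\langle\mathbf e,A^\circ v\rangle$ are $O(L^{-2/5})$ with probability tending to one. Also $\langle\mathbf e,A^\circ\mathbf e\rangle\to0$ in probability, by (3). So projecting $v$ orthogonally to $\mathbf e$ changes its Rayleigh quotient by $O(L^{-4/5})$. The min–max principle gives $\lambda_j\ge\lambda_j(A^\circ)-O(L^{-4/5})$.

For fixed $K$ we have therefore proved that
$$\hat\gamma L^{2/3}(\lambda_j-e)_{j\le n}\Rightarrow(\mathsf a_j)_{j\le n},\quad\text{asymptotically independently of }\mathcal F.\tag{S15}$$

## S4. Fluctuations of the conditional edge

Let $\bar y$ be the average over $\Lambda$ of $\sum_{Q\text{ large}}y^Q$. W.o.p., $\bar h-\bar y$ equals the average of a Gaussian field of range $C\ell_0$. It is therefore $O(\ell_0/L)$ in probability.

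**Lemma 7.** *Assume that the edge is regular.*

*(a) If $H>2/3$, then $\operatorname{Var}e=o(L^{-4/3})$.*

*(b) If $H\le2/3$, then $\limsup_{L\to\infty}L^{2H}\operatorname{Var}\big(e+E'(u)\bar y\big)\le\epsilon$.*

*(c) If $u=0$ and $H\le2/3$, then $\operatorname{Var}e=O\big(\ell_0^6L^{-(1+3H)/2}\big)$.*

*The gradient, and proof of (a).*—We first bound the gradient off $\mathcal G$. For two values of the revealed fields, fact 3 gives $\kappa'\le(1+\|\kappa-\kappa'\|/c_K)\kappa$. A near-minimizer in (S4) satisfies $0\le\mathcal S_\kappa[M]\le C\sqrt L$. Hence
$$|e-e'|\le\|\hat D-\hat D'\|+C\sqrt L\,\|\kappa-\kappa'\|/c_K .$$
So $e$ is Lipschitz with a polynomial constant, and $\mathcal G^c$ contributes negligibly to the Poincaré inequality.

On $\mathcal G$ we use (S13). For large $Q$, the quantity $V_x=L^2\,\partial e/\partial y^Q_x$ does not depend on $Q$. For $x=(i,j)$ it equals
$$V_x=\sigma^2\Big[\sqrt L\,B_{ij}\,\mathbb E_{\mathcal F}\psi'(\hat g_x)+\frac14\sum_{x'}\kappa_2(x,x')\operatorname{Tr}(BJ_xMJ_{x'})\Big],\tag{S16}$$
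where
$$\kappa_2(x,x')=\delta_{xx'}\mathbb E_{\mathcal F}w'(\hat g_x)+2\operatorname{Cov}_{\mathcal F}\big(\psi'(\hat g_x),\psi(\hat g_{x'})\big).$$
For small $Q$ the same formula holds with a factor $1-\eta_Q$ multiplying $\psi'$ and $w'$. By fact 2, all these expressions are bounded by the field $C(1+\sqrt L|B_{ij}|)$, whose $|\cdot|_2$ norm is at most $C$.

Apply the Poincaré inequality to the independent fields $y^Q$. The covariance of $g^Q$ has norm at most $C\ell^2$, so the small squares contribute $O(\ell_0^2L^{-2})$. The covariances of the large squares add up to at most $\rho$ as quadratic forms. Thus, for every constant $b$,
$$\operatorname{Var}(e-b\bar y)\le\frac1{L^4}\,\mathbb E\,1_{\mathcal G}\sum_{x,x'}\rho(x-x')(V_x-b)(V_{x'}-b)+O(\ell_0^2L^{-2}).\tag{S17}$$
For $b=0$, the first term is at most $CL^{-2}\sum_{|x|\le2L}\rho(x)$. This is $o(L^{-4/3})$ when $H>2/3$, which proves (a).

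*Cells.*—Choose a power of two $n\asymp\sqrt L$. Cut $\{1,\dots,L\}$ into intervals of length $n$ and one remainder. Products of these intervals are called cells. Call $Q$ *inner* if $Q^+$ lies in a full $n\times n$ cell. At side $\ell$, the sets $Q^+$ of the other squares cover a fraction $O(\min(1,\ell/n))$ of $\Lambda$. Hence
$$\mathbb E\Big|\sum_{Q\text{ not inner}}g^Q\Big|_2^2\le C\sum_\ell\ell^{-2H}\min(1,\ell/n)\le\frac Cn .\tag{S18}$$
The same bound holds for the $y^Q$, which are centered and have smaller variances.

*Proof of (b).*—Put $b=-E'(u)$. We claim that, for every deterministic rectangle $P=P_1\times P_2\subset\Lambda$,
$$L^{-2}\sum_{x\in P}(V_x-b)=O(\epsilon)+o(1)\quad\text{in probability.}\tag{S19}$$
Let $f=f_{\omega_*}$. We have $\operatorname{Tr}(BJ_xMJ_x)=B_{ii}M_{jj}+B_{jj}M_{ii}+2B_{ij}M_{ij}$, and the last term has average modulus $O(1/L)$. By fact 2, (S12) and Lemma 6, we may replace $V_x/\sigma^2$ in (S19) by
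$$\sqrt L\,f'(D)_{ij}\,\psi'(g_x)+\tfrac14w'(g_x)\big[f'(D)_{ii}f(D)_{jj}+f'(D)_{jj}f(D)_{ii}\big].$$
By Lemma 2(a) with $\ell=1$, replacing $w'(g_x)$ by its mean costs $O(L^{-1/2})$ in probability. It remains to consider
$$\Psi_P=L^{-3/2}\sum_{(i,j)\in P}f'(D)_{ij}\psi'(g_{ij}),\qquad\Psi_{P_1}=L^{-1}\sum_{i\in P_1}f(D)_{ii},$$
and the analogues of the latter with $f'$ or $P_2$.

These functions of $g$ are $C$-Lipschitz for $|\cdot|_2$, so they concentrate. By (S18), their means change by $o(1)$ if we keep only the inner squares. The resulting field is i.i.d. over the full cells and zero elsewhere. Its law is invariant under simultaneous permutations of the full row and column intervals. All full off-diagonal cells therefore contribute equally to $\mathbb E\Psi_P$, and all full intervals contribute equally to $\mathbb E\Psi_{P_1}$.

By Cauchy–Schwarz, any $O(nL)$ sites contribute $O(\sqrt{n/L})$ to $\Psi_P$. Thus, in probability,
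$$\Psi_P=\frac{|P|}{L^2}\,\mathbb E\big\langle\mathsf A[\psi'(g)]f'(D)\big\rangle+o(1),\qquad\Psi_{P_1}=\frac{|P_1|}L\int f\,d\mu_D+o(1).$$
Since $\sigma^2\int f'd\mu_D=1$, formula (S8) now gives (S19).

Next, divide $\Lambda$ into $N^2$ nearly equal rectangles. The function $|x|^{-2H}$ is locally integrable in the plane. By the Schur test, for large $L$ the kernel $L^{2H}\rho(x-x')$ is within $\delta_N$ of a kernel that is constant on pairs of rectangles and bounded by $C_N$. The distance here is the operator norm for normalized counting measure, and $\delta_N\to0$ as $N\to\infty$.

Since $|V|_2\le C$ on $\mathcal G$, Eqs. (S17) and (S19) give
$$\limsup_{L\to\infty}L^{2H}\operatorname{Var}(e-b\bar y)\le C\delta_N+C_N'\epsilon^2 .$$
Letting $K\to\infty$ and then $N\to\infty$ proves (b).

*Proof of (c).*—Now $\psi$ is odd and $w$ is even. For a deterministic field $\varphi$ with $|\varphi_x|\le1$, put $\Theta(\varphi)=1_{\mathcal G}L^{-2}\sum_x\varphi_xV_x$. We claim that
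$$\mathbb E|\Theta(\varphi)|^2\le C\ell_0^6L^{-1/2}.\tag{S20}$$

Attach an independent fair sign to each interval. Let $s_i$ be the sign of the interval containing $i$, and put $s_{(i,j)}=s_is_j$ and $O=\operatorname{diag}(s_i)$. Define $\tilde y^Q=s\,y^Q$ for inner $Q$, and $\tilde y^Q=y^Q$ otherwise. By symmetry, $(\tilde y^Q)$ has the same law as $(y^Q)$. A tilde marks quantities computed from it.

Let $d=\sum_{Q\text{ not inner}}y^Q$. Suppose that $x$ lies in a full cell, at distance at least $C'\ell_0$ from its boundary, and that $x'$ is within the range of dependence of $x$. Every small square whose $Q^+$ contains $x$ or $x'$ is then inner, and its hidden variables have a symmetric law. So, up to errors $O(|d_x|+|d_{x'}|)$, passing to $\tilde y$ multiplies
$$\mathbb E_{\mathcal F}\psi(\hat g_x),\qquad\mathbb E_{\mathcal F}\psi'(\hat g_x),\qquad\kappa(x,x'),\qquad\kappa_2(x,x')$$
by $s_x$, $1$, $s_xs_{x'}$ and $s_{x'}$, respectively. The other sites form a fraction $O(\ell_0/n)$ of $\Lambda$, and their errors are $O(1)$.

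Put $\delta=\ell_0^3(|d|_2+n^{-1/2})$, and work on the event that both configurations lie in $\mathcal G$. Since $OJ_xO=s_xJ_x$, the data $(O\hat DO,\ s_xs_{x'}\kappa)$ lead to the matrix $OM(\omega)O$ in Lemma 6. They differ from the tilde data by $C\delta$: in $\|\cdot\|_2$ for the mean, and, by (S2), in the norm from $\|\cdot\|$ to $\|\cdot\|_2$ for $\mathcal S$.

Subtracting the two fixed-point equations and using the contraction gives $\|\tilde M(\omega)-OM(\omega)O\|_2\le C\delta$ on $U$. Cauchy's estimates then give
$$|\tilde\omega_e-\omega_e|+\|\tilde M-OMO\|_2+\|\tilde B-OBO\|_2\le C\delta .$$
Inserting these bounds in (S16) and using (S2) again, we obtain $L^{-2}\sum_x|\tilde V_x-s_xV_x|\le C\delta$. Hence $|\tilde\Theta(\varphi)-\Theta(s\varphi)|\le C\delta$ w.o.p.

The signs are independent of $V$. By Cauchy–Schwarz, the diagonal cells contribute at most $C\sqrt{n/L}$ to $\Theta(s\varphi)$. The signs of different unordered pairs of distinct intervals are orthogonal, so the other cells contribute a mean square of at most $Cn^2/L^2$. Finally, $\mathbb E\delta^2\le C\ell_0^6/n$ by (S18). Since $\tilde\Theta(\varphi)$ has the law of $\Theta(\varphi)$, this proves (S20).

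With $b=0$, the first term of (S17) is at most
$$C\int|\mathbf k|^{2H-2}\,\mathbb E|\Theta(e^{i\mathbf k\cdot x})|^2\,d\mathbf k .$$
Use (S20) for $|\mathbf k|\le L^{-3/4}$. Elsewhere use Parseval's identity, which gives $\int|\Theta|^2d\mathbf k\le CL^{-2}$. Both parts are $O(\ell_0^6L^{-(1+3H)/2})$. ∎

*Proof of Theorem 1.*—Lemma 4 defines $p_0(H)$ and shows that the edge is regular. Lemma 3 gives (5), so $E'(u)\ne0$ for $p<1/2$.

Put $E_L=\mathbb Ee$, and let $K=K(L)$ tend to infinity slowly enough that the limits proved for fixed $K$ remain valid. Then $\hat\gamma\to\gamma$ in probability and $E_L\to E(u)$.

If $H>2/3$, Lemma 7(a) gives $L^{2/3}(e-E_L)\to0$ in probability. If $p=1/2$ and $H\le2/3$, Lemma 7(c) gives the same conclusion, because $H>H_*>5/9$. In the remaining cases Lemma 7(b) gives
$$L^H\big(e-E_L+E'(u)\bar h\big)\to0\quad\text{in probability.}$$
The variable $-E'(u)L^H\bar h$ is Gaussian, and its variance tends to (6). Since $e$ is $\mathcal F$-measurable, all the assertions now follow from (S15). ∎

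*Proof of Theorem 2.*—Fix a real $\omega>E_D$, and use $\hat G(\omega)$ as the test matrix in (S4). Lemma 5, which does not need regularity, gives $e\le z_0(\omega)+\epsilon$ w.o.p. By (IIIa) and (S6), $\lambda_1\le E(u)+o(1)$ in probability. The lower bound follows from (I).

The second assertion adapts the argument of Chayes, Chayes, Fisher and Spencer [22]. Take a field $\varphi$ equal to $1$ on $\Lambda$, with $\sum\varphi_x^2\le CL^2$ and $\sum|\nabla\varphi|^2\le C$. By Hölder's inequality, its squared Cameron–Martin norm is at most
$$C\int|\mathbf k|^{2-2H}|\hat\varphi|^2\,d\mathbf k\le CL^{2H}.$$
So the laws of $A_L$ at two levels within $cL^{-H}$ of each other are within $1/4$ in total variation.

For an integer $N$, let $\mathcal U_N$ be the set of $u<0$ such that, for every $L$, some closed interval of length $NL^{-2/3}$ contains $\lambda_1$ with probability at least $3/4$. Every level at which tightness holds belongs to some $\mathcal U_N$. Each $\mathcal U_N$ is closed in $(-\infty,0)$, since $\lambda_1$ takes finitely many values, with probabilities continuous in $u$.

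Suppose that $\mathcal U_N$ contains $[u_1,u_2]$ with $u_1<u_2$. Cross it in steps of size at most $cL^{-H}$. The intervals attached to consecutive levels must intersect, so the first and last are at distance $O(L^{H-2/3})\to0$. By the first assertion, $E(u_1)=E(u_2)$, which contradicts Lemma 3. Hence each $\mathcal U_N$ is nowhere dense. ∎

## References

[1] C. A. Tracy and H. Widom, Commun. Math. Phys. **177**, 727 (1996).

[2] A. B. Harris, J. Phys. C **7**, 1671 (1974).

[3] A. Weinrib and B. I. Halperin, Phys. Rev. B **27**, 413 (1983); A. Weinrib, Phys. Rev. B **29**, 387 (1984).

[4] A. A. Saberi and R. Moessner, *Long-Range Correlated Random Matrices*, arXiv:2604.22447.

[5] M. Banna, F. Merlevède and M. Peligrad, Stochastic Process. Appl. **125**, 2700 (2015); C. Peligrad and M. Peligrad, Random Matrices Theory Appl. **5**, 1650003 (2016), erratum **7**, 1792001 (2018).

[6] A. Adhikari and Z. Che, *The Edge Universality of Correlated Matrices*, arXiv:1712.04889.

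[7] L. Erdős, T. Krüger and D. Schröder, Forum Math. Sigma **7**, e8 (2019); numbering as in arXiv:1705.10661.

[8] J. Alt, L. Erdős, T. Krüger and D. Schröder, Ann. Probab. **48**, 963 (2020); numbering as in arXiv:1804.07744.

[9] J. Reker, *On the operator norm of a Hermitian random matrix with correlated entries*, arXiv:2103.03906.

[10] M. Banna, I.-M. Dabo and F. Merlevède, *Spectral Universality for Matrices with Non-Linear Correlated Entries*, arXiv:2609.39793.

[11] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math. **234**, 419 (2023); numbering as in arXiv:2108.06312.

[12] M. Hisakado and T. Kaneko, *Bulk Phase Transition and Edge Behavior in Temporally Correlated Random Matrices*, arXiv:2608.23944.

[13] K. Johansson, Probab. Theory Relat. Fields **138**, 75 (2007); J. O. Lee and K. Schnelli, Rev. Math. Phys. **27**, 1550018 (2015).

[14] J. Huang, B. Landon and H.-T. Yau, Ann. Probab. **48**, 916 (2020).

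[15] O. Ajanki, L. Erdős and T. Krüger, *Quadratic vector equations on complex upper half-plane*, Mem. Amer. Math. Soc. **261** (2019), arXiv:1506.05095.

[16] F. Lehner, Amer. J. Math. **121**, 453 (1999).

[17] G. Pisier, in *Probability and Analysis*, Lecture Notes in Math. **1206** (Springer, 1986), p. 167.

[18] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[19] C. Hainzl and R. Seiringer, Lett. Math. Phys. **61**, 75 (2002).

[20] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

[21] D. D. Joseph and T. S. Lundgren, Arch. Ration. Mech. Anal. **49**, 241 (1973); H. Brezis and J. L. Vázquez, Rev. Mat. Univ. Complut. Madrid **10**, 443 (1997).

[22] J. T. Chayes, L. Chayes, D. S. Fisher and T. Spencer, Phys. Rev. Lett. **57**, 2999 (1986).
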